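# Boundary points and a sharp second-order bound for the Point Packing in a Square problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m^*$ be the largest possible minimum distance among $n$ points in the unit square. A theorem of Costa fixes $(\frac12+o(1))/m^*$ points of an optimal solution on each of two opposite sides. We show that, for every $\varepsilon>0$, the coefficient $\frac12$ can be raised to $\frac1{\sqrt3}-\varepsilon$ for a set of integers $n$ of positive lower density. The proof rests on a stable form of a new packing inequality: a square of side $\ell$ contains at most $\frac2{\sqrt3}\ell^2+(1+\frac1{\sqrt3})\ell+O(1)$ points with mutual distances at least 1. This improves the Groemer–Oler bound by a term linear in $\ell$, and it is attained up to $O(1)$ for an unbounded set of $\ell$. The implied constants are absolute but are not computed.

*Keywords:* point packing in a square, valid constraints, Oler's inequality, Delaunay triangulation

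## 1. Introduction

Packing equal circles in a square is equivalent to the following problem, surveyed in [1].

> Point Packing in a Square (PPS). Choose $n$ points $(x_i,y_i)\in[0,1]^2$ so that the smallest distance between two of them is as large as possible.

We write $m^*$ for the optimal distance and put $\ell_n=1/m^*$. Call a set *separated* if its mutual distances are at least 1, and let $N(\ell)$ be the largest size of a separated subset of $[0,\ell]^2$. The inequality of Groemer [2] and Oler [3], for which Folkman and Graham [4] gave a proof by triangulation, yields

$$N(\ell)\le \tfrac2{\sqrt3}\ell^2+2\ell+1,\qquad m^*\le U_n=\frac1{n-1}+\sqrt{\frac1{(n-1)^2}+\frac2{\sqrt3(n-1)}}. \tag{1}$$

Hexagonal patterns giving lower bounds were studied by Nurmela, Östergård and aus dem Spring [5]. Connelly et al. [6] used (1) to determine the order of the loss of density caused by the boundary.

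The usual relaxations of PPS are weak [7], which makes it useful to know some coordinates of an optimal solution in advance. Locatelli and Raber [8] showed that there is an optimal solution with no empty stretch of length $2m^*$ on any side. Building on this, Costa [9, Theorem 1] fixes

$$k(n)=2+\max\Big\{0,\Big\lfloor\frac1{2U_n}-\frac{\sqrt2}2\Big\rfloor\Big\}=\frac{1/2+o(1)}{U_n}$$

points on the left side and as many on the right side, for $n\ge4$. We know of no later improvement. The obstacle is a slightly buckled row, in which only every second point lies on the side. Such a row can be blocked locally, so we use a global argument. Put

$$F(\ell)=\tfrac2{\sqrt3}\ell^2+\big(1+\tfrac1{\sqrt3}\big)\ell,\qquad d_n=\max\{1,\,F(\ell_n)-n\}.$$

For an absolute constant $C$ we prove the following.

- For every $n\ge4$, some optimal solution has at least $\ell_n/\sqrt3-Cd_n$ points on each of the left and right sides (Theorem 1).
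- For every $\varepsilon>0$, this number is at least $(1/\sqrt3-\varepsilon)/U_n$ on a set of $n$ of positive lower density (Corollary 1). On this set the gain over $k(n)$ has order $\sqrt n$, provided $\varepsilon<1/\sqrt3-1/2$. We do not improve $k(n)$ for every $n$.
- $N(\ell)\le F(\ell)+C$ for all $\ell$, which is sharp up to a constant for an unbounded set of $\ell$ (Theorem 2). This improves $U_n$ for all large $n$ (Corollary 2).

The proof starts from the fact that a hexagonal lattice cannot have rows parallel to two adjacent sides. If both sides carry rows, the lattice must turn by $30^\circ$ somewhere. We show that turning wastes more area than meeting a side in a zigzag, whose points on the side are $\sqrt3$ apart.

The argument is a calibration, in the spirit of Lawlor and Morgan [10]. Cancelling terms attached to triangles are also used for the Coulomb energy by Muratov and Simon [11], and interfaces between differently oriented lattices are studied for sticky disks in [12]. We use no results from these three papers.

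## 2. Points on the sides of the square

We work with separated subsets of $Q=[0,\ell]^2$, where $\ell\ge4$, and identify the plane with $\mathbb C$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. We first move points to the sides. Then we prove an inequality for single triangles, sum it over the square, and derive the theorems.

### 2.1. Moving points to the sides

A separated set $P\subset Q$ is *saturated* if

(i) every point of $Q$ is at distance less than 1 from $P$;

(ii) every point of $\partial Q$ is at distance less than 1 from $P\cap\partial Q$.

The next lemma is a variant of the property of Locatelli and Raber quoted above. We need it to preserve the points already on the boundary.

**Lemma 1.** *For every separated $P\subset Q$ there is a saturated $P'$ with $|P'|\ge|P|$ and $P\cap\partial Q\subset P'$.*

*Proof.* If (i) fails, add a point. Suppose that (i) holds and (ii) fails, say on the bottom side. Let $I$ be a component of the set of points of this side at distance at least 1 from $P\cap\partial Q$. Among the points of $P$ at distance less than 1 from $I$, all of which are interior to $Q$, take a lowest one, $z$. Translate so that the point of $I$ nearest to $z$ is $0$.

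We claim that $z$ can be moved to $0$. Otherwise another point $z'=(x',y')$ of $P$ has $|z'|<1$. Write $z=(-u,y)$, so that $y'\ge y>0$. If $u=0$, then $|z-z'|\le|z'|<1$, which is impossible.

By symmetry, assume $u>0$. Then $0$ is the left end of $I$ and is at distance 1 from a point $(-a,b)\in P$ of the bottom or left side, with $a>0$. We have

$$(1-u)^2+y^2\ge1.$$

For $b=0$ this is the separation of $z$ from $(-1,0)$. For $b>0$ we have $u<a$, so $(a-u)^2+(y-b)^2\ge1=a^2+b^2$ forces $y>2b$, and the inequality follows. Hence $x'<\sqrt{1-y^2}\le1-u$, and

$$|z-z'|^2\le|z'|^2+u^2-y^2+2ux'\le|z'|^2+2u(u+x'-1)<1,$$

a contradiction. Each addition or move increases $|P|+|P\cap\partial Q|$, so the process stops. □

### 2.2. An inequality for triangles

Define the *excess* of a triangle by $E(T)=\frac2{\sqrt3}\operatorname{area}(T)-\frac12$. Fix

$$K=0.404,\qquad t=0.378,\qquad s=\frac{K\pi}{12}=0.10576\ldots,\qquad s_0=\frac14\Big(1-\frac1{\sqrt3}\Big)=0.10566\ldots$$

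The inequality $s>s_0$ will be essential.

Let $\|\theta\|$ be the distance from $\theta$ to $\frac\pi3\mathbb Z$, and put $w(\theta)=s-K\|\theta\|$. This function is even, has slopes $\pm K$, and satisfies $w(\theta+\frac\pi6)=-w(\theta)$. For $v=ce^{i\theta}$ with $c\ge1$, put $\eta=(c-1)/\sqrt3$ and

$$W(v)=e^{i\theta}(p+iq),\qquad p=\frac{w(\theta-\eta)+w(\theta+\eta)}2,\qquad q=t\big(w(\theta-\eta)-w(\theta+\eta)\big).$$

Then

$$|p|+\frac{|q|}{2t}\le s,\qquad |W|\le s,\qquad W(iv)=-iW(v),\qquad W(\bar v)=\overline{W(v)}. \tag{2}$$

In particular $W$ is odd. It is Lipschitz on $1\le|v|\le2$, and $W(v)=w(\theta)v$ when $|v|=1$.

**Lemma 2.** *Let $v$ move with unit speed along a segment in $\{|v|\ge1\}$. If $|\theta'|\le\frac12$, then $|W'|\le\frac1{2\sqrt3}$ almost everywhere. If $\theta'=0$, then $|W'|\le K/\sqrt3$ almost everywhere.*

*Proof.* Write $|\theta'|=\sin\varphi$ with $0\le\varphi\le\pi/6$. Since $c\ge1$, we have $|\eta'|\le\cos\varphi/\sqrt3$. According as the slopes of $w$ at $\theta\pm\eta$ agree or differ, the pair $(|p'|,|q'|)$ is bounded componentwise by

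$$\big(K\sin\varphi,\ \tfrac{2tK}{\sqrt3}\cos\varphi\big)\quad\text{or}\quad\big(\tfrac K{\sqrt3}\cos\varphi,\ 2tK\sin\varphi\big).$$

Moreover,

$$|W'|^2\le(|p'|+|q|\sin\varphi)^2+(|q'|+|p|\sin\varphi)^2.$$

Taking $\varphi=0$ gives the second assertion.

For the first, convexity and (2) reduce us to $(|p|,|q|)=(s,0)$ or $(0,2ts)$. Each of the four resulting bounds has the form $a_1\sin^2\varphi+a_2\sin\varphi\cos\varphi+a_3\cos^2\varphi$, with $a_2\ge0$ and $a_1\ge4t^2K^2\ge K^2/3\ge a_3$. Each is therefore largest at $\varphi=\pi/6$, where it equals $K^2/4+(tK+s/2)^2$ or the smaller number $(K/2+ts)^2+t^2K^2$. Finally,

$$K^2\Big(\frac14+\Big(t+\frac\pi{24}\Big)^2\Big)<0.0831<\frac1{12}.\qquad\square$$

**Lemma 3.** *Let $u_1,u_2$ be unit vectors with $c=|u_1+u_2|\in[1,\sqrt{5/2}]$. Let $f$ be the excess of the triangle with sides $1,1,c$. Then*

$$|W(u_1)+W(u_2)-W(u_1+u_2)|\le f.$$

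*Proof.* Write $u_{1,2}=e^{i(\theta\pm(\pi/3-\kappa))}$ with $0\le\kappa\le\pi/12+0.1264$, and put $S=2\sin(\pi/3-\kappa)$. Then

$$c=2\cos(\pi/3-\kappa),\qquad f=\tfrac2{\sqrt3}\sin\kappa\,\sin(\pi/6-\kappa).$$

As $c$ is concave in $\kappa$, we have $\eta\le\kappa$. Define

$$A(r)=\frac{w(\theta-r)+w(\theta+r)}{2K},\qquad B(r)=\frac{w(\theta-r)-w(\theta+r)}{2K}.$$

The quantity to be bounded is $K\sqrt{X^2+Y^2}$, where

$$X=(c-1)A(\kappa)-\big(A(\eta)-A(\kappa)\big),\qquad Y=S\,B(\kappa)-2t\,B(\eta).$$

By the symmetries of $w$ we may assume $0\le\theta\le\pi/12$. For $0\le r\le\pi/6$ we then have $B(r)=\min\{\theta,r,\pi/6-r\}$. The function $A$ is nonincreasing and 1-Lipschitz on this interval, and $A(\pi/12)=0$.

*Case 1: $\kappa=\pi/12-z$ with $z\ge0$.* Concavity of $c$ gives $\eta\ge0.9134\kappa$. The number $X$ is a difference of two nonnegative numbers, which are at most $\sqrt3\kappa z$ and $0.0866\kappa$ respectively. Since $S\le\sqrt2(1+z)$,

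$$0\le Y\le S\kappa-2t\eta\le\kappa(0.724+1.42z).$$

Thus

$$X^2+Y^2\le\kappa^2(0.532+2.06z+5.02z^2)\le\kappa^2(0.73+2.5z)^2.$$

On the other hand, $\sin\kappa\ge0.9886\kappa$ and $\sin(\pi/12+z)\ge0.2588+0.92z$. These give $f/K\ge\kappa(0.73+2.5z)$.

*Case 2: $\kappa=\pi/12+z$ with $0\le z\le0.1264$.* Put $\nu=\pi/12-z$. Concavity gives $\eta\ge0.2391+0.762z$, so

$$|X|\le(c-1)z+\kappa-\eta\le0.0227+0.82z.$$

As a function of $\theta$, $Y$ increases from $0$ on $[0,\nu]$ and is nonincreasing afterwards. It stays nonnegative, because $S\ge1.224$ gives

$$S\nu-2t(\pi/6-\eta)\ge0.105-0.65z>0.$$

Its maximum is $S\nu-2t\min\{\nu,\eta\}$. From $S\le\sqrt2(1-z)$ we get $S\nu\le0.37025-1.6z$, and hence

$$Y\le\max\{0.1895-2.17z,\ 0.1725-0.844z\}\le0.1895-0.97z.$$

Also $f=(\cos2z-\cos\frac\pi6)/\sqrt3$, so $f/K\ge0.1914-2.86z^2$. It remains to check that

$$\sqrt{(0.0227+0.82z)^2+(0.1895-0.97z)^2}\le0.1914-2.86z^2.$$

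The left side is convex and the right side is concave, so it suffices to check the endpoints. At $z=0$ the number $0.191$ lies between the two sides, and at $z=0.1264$ the number $0.144$ does. □

Call a triangle *admissible* if its sides are at least 1 and its circumradius is at most 1. Denote its sides by $a\le b\le c$ and the opposite angles by $\alpha\le\beta\le\gamma$. Denote by $v_a,v_b,v_c$ its edge vectors, oriented cyclically. Then $\alpha\ge\pi/6$ and $\pi/3\le\gamma\le2\pi/3$. Put

$$\xi=-\frac ba\cos\gamma.$$

Since $c\ge b$, we have $\xi\ge-\frac12$. If $\gamma\ge\pi/2$, then

$$\xi\le2\sin(\tfrac{5\pi}6-\gamma)\sin(\gamma-\tfrac\pi2)=\cos(\tfrac{4\pi}3-2\gamma)-\tfrac12\le\tfrac12.$$

So $|\xi|\le\frac12$ in all cases. Call the triangle *flat* if $\xi>\frac14$, and in that case put

$$\tau=0.034+0.3\,\xi,\qquad\text{so that } s<\tau\le0.184.$$

**Lemma 4.** *Let $T$ be admissible. Then $E(T)\ge0$, and the following hold.*

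*(a) If $T$ is not flat, then $|W(v_a)+W(v_b)+W(v_c)|\le E(T)$. Moreover, there is a real number $w_T$ with $\sum_j|W(v_j)-w_Tv_j|\le C\,E(T)$.*

*(b) If $T$ is flat, then $|W(v_a)+W(v_b)|\le E(T)+\tau$.*

*Proof.* We deform $T$ in two steps, keeping $\xi$ fixed.

First shrink $T$ by a homothety to a triangle $T_1$ with shortest side 1. Let $h\ge\sqrt3/2$ be the height of $T_1$ over this side. Its perimeter is at most $(2/\sqrt3+2/\sqrt3+2)h<4.31h$. For $r\ge1$, the derivative of $E(rT_1)$ with respect to $r$ is at least $2h/\sqrt3$. By Lemma 2, the speeds of the three values of $W$ add up to at most $4.31hK/\sqrt3<2h/\sqrt3$.

In suitable coordinates, $T_1$ has vertices $(0,0)$, $(1,0)$ and $(-\xi,h)$. Now decrease $h$ to $\sqrt{1-\xi^2}$. During this motion $b\ge1$ and $c^2=b^2+1+2\xi\ge2(1+\xi)$. The two moving edges therefore have angular speeds

$$|\xi|/b^2\le\tfrac12\quad\text{and}\quad(1+\xi)/c^2\le\tfrac12.$$

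By Lemma 2, the speeds of their values of $W$ add up to at most $1/\sqrt3$. This is exactly the rate at which the excess decreases.

We arrive at a triangle with edge vectors $v_j^0$ and sides $1,1,c_\xi$, where $c_\xi=\sqrt{2+2\xi}$. Its excess is $f(\xi)=\sqrt{1-\xi^2}/\sqrt3-\frac12\ge0$. We have shown that

$$\sum_j|W(v_j)-W(v_j^0)|\le E(T)-f(\xi), \tag{3}$$

and also that $\sum_j|v_j-v_j^0|=O(E(T)-f(\xi))$. In particular $E(T)\ge0$.

If $\xi\le\frac14$, then (3) and Lemma 3 give the first assertion of (a). By concavity, $\xi+\frac12=O(f(\xi))$ on $[-\frac12,\frac14]$. Hence the edge vectors of $T$ differ by $O(E(T))$ from those of a unit equilateral triangle. On the three edges of the latter, $W(v)=w_Tv$ with a common real $w_T$. This proves the second assertion.

If $\xi>\frac14$, then $|W(v_a^0)+W(v_b^0)|\le s\max|v_a^0\pm v_b^0|=sc_\xi$. The function $sc_\xi-f(\xi)$ is convex on $[\frac14,\frac12]$. It is less than $0.109$ at $\frac14$ and less than $0.184$ at $\frac12$, so it is at most $\tau$. Now (3) gives (b). □

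The loss $\tau$ in (b) will be charged to the neighbouring triangle.

**Lemma 5.** *Let $T$ be flat. Let $T'$ be an admissible triangle having the longest side of $T$ as a side, with opposite angle $\gamma'\le\pi-\gamma$. Then $E(T')\ge s+2\tau+0.01$, where $\tau$ is the value for $T$.*

*Proof.* The circumradius $R'$ of $T'$ lies between that of $T$ and 1. Thus $\alpha_1=\arcsin\frac1{2R'}$ lies in $[\pi/6,\alpha]$. Both angles of $T'$ at the common side are at least $\alpha_1$. The height of $T'$ over that side is therefore at least

$$2R'\sin\alpha_1\sin(\gamma'+\alpha_1)=\sin(\gamma'+\alpha_1).$$

Put $\sigma=\arcsin(c/2)\le\gamma'$. Since $\sigma+\pi/6\le\gamma'+\alpha_1\le\pi-\gamma+\alpha$,

$$2\operatorname{area}(T')\ge\min\{c\sin(\gamma-\alpha),\ c\sin(\sigma+\pi/6)\}.$$

For the first term, let $h$ be the height of $T_1$ in the previous proof. Then

$$c\sin(\gamma-\alpha)\ge\frac ca\sin(\gamma-\alpha)=h+\frac{2h\xi}{h^2+\xi^2}\ge(1+2\xi)\sqrt{1-\xi^2},$$

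because the middle expression is nondecreasing in $h$ when $h^2+\xi^2\ge1$.

The second term equals $\cos\frac\pi6-\cos(2\sigma+\frac\pi6)$, which is at least $\sqrt3$ if $c\ge\sqrt3$. If $c<\sqrt3$, then $c\ge c_\xi>\sqrt{5/2}$ gives $82^\circ<\sigma+\pi/6<90^\circ$. In both cases the second term is at least $0.99c_\xi$.

These two lower bounds are concave in $\xi$, and both exceed $1.18+1.06\xi$ at $\xi=\frac14$ and at $\xi=\frac12$. Consequently

$$E(T')\ge\frac{1.18+1.06\xi}{\sqrt3}-\frac12\ge s+2\tau+0.01.\qquad\square$$

### 2.3. Summing over the square

In this subsection $P$ is saturated and contains the four corners of $Q$. A *gap* is a segment between consecutive points of $P$ on a side. By (ii), every gap has length less than 2.

Take a Delaunay triangulation of $P$. An *ear* is a triangle having a gap as a side, with an obtuse opposite angle. Its other two sides are its *legs*. Let $\mathcal T$ be the set of triangles that are not ears.

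**Lemma 6.** *Every triangle of $\mathcal T$ is admissible.*

*Proof.* If the circumcentre lies in $Q$, the radius is less than 1 by (i). Otherwise, suppose that it lies strictly below the bottom line. The vertices then lie in a cap smaller than a half-disk. The open chord of this cap meets the bottom side and contains no point of $P$, so it lies in a gap $z_1z_2$. Hence every vertex other than $z_1,z_2$ lies in the open upper half-disk with diameter $z_1z_2$.

This half-disk contains at most one point of $P$. Indeed, two such points, together with $z_1$ and $z_2$, would divide the straight angle at the midpoint of the gap into three angles greater than $\pi/3$. So the triangle has the gap as a side and is an ear. □

Call an edge *cut* if it is the longest side of a flat triangle of $\mathcal T$, its *owner*. The two angles opposite an interior Delaunay edge add up to at most $\pi$, so the owner is unique. Let $\tau_e$ be the owner's value of $\tau$ if $e$ is cut, and $0$ otherwise. For an oriented edge $e$ with vector $v_e$, put $W_e=0$ if $e$ is cut and $W_e=W(v_e)$ otherwise.

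For $T\in\mathcal T$, obtain $\hat E(T)$ from $E(T)$ by adding $\tau_e$ for the cut edge it owns, if any, and subtracting $\tau_e$ for each of its other cut edges. Put $\hat E=\sum_{T\in\mathcal T}\hat E(T)$.

Let $\Gamma$ be the counterclockwise walk along $\partial Q$ in which the gap of each ear is replaced by its two legs. As a chain of oriented edges, $\Gamma=\sum_{T\in\mathcal T}\partial T$.

**Lemma 7.** *Every $\hat E(T)$ is nonnegative. Let $\psi$ be a $C^1$ function, and let $g_e$ be the mean of $\nabla\psi$ along $e$. Suppose that $|\nabla\psi|\le\Lambda$, and that $\nabla\psi$ varies by at most $\omega$ on each triangle of $\mathcal T$. Then*

$$\Big|\sum_{e\in\Gamma}\langle g_e,W_e\rangle\Big|\le(\Lambda+C\omega)\hat E.$$

*Proof.* We claim that each $T\in\mathcal T$ satisfies, for some real $w_T$,

$$\Big|\sum_{e\in\partial T}W_e\Big|\le\hat E(T),\qquad\sum_{e\in\partial T}|W_e-w_Tv_e|\le C\hat E(T). \tag{4}$$

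If $T$ has no cut edge, this is Lemma 4(a). Otherwise take $w_T=0$. It then suffices to prove the first inequality together with $\hat E(T)\ge0.01$. If the only cut edge of $T$ is its own, both follow from Lemma 4(b).

Suppose that $T$ has $j\ge1$ cut edges owned by neighbours, and let $\tau$ be the largest of their values. It is enough to show that

$$E(T)\ge(3-j)s+j\tau+0.01.$$

For $j\le2$ this follows from Lemma 5 and $\tau>s$. For $j=3$, all sides exceed $\sqrt{5/2}$, so $E(T)\ge\frac34$, which suffices. This proves (4).

Let $g_T$ be the value of $\nabla\psi$ at a point of $T$. Since $\sum_{\partial T}v_e=0$ and $\sum_{\partial T}\langle g_e,v_e\rangle=0$,

$$\sum_{e\in\partial T}\langle g_e,W_e\rangle=\Big\langle g_T,\sum_{e\in\partial T}W_e\Big\rangle+\sum_{e\in\partial T}\langle g_e-g_T,\,W_e-w_Tv_e\rangle.$$

Apply (4) and sum over $\mathcal T$. The interior edges cancel because $W$ is odd. □

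Each edge $e$ of $\Gamma$ belongs to a gap on some side of $Q$. Let $\zeta\in\{\pm1,\pm i\}$ be the counterclockwise direction of this side, and write

$$v_e=\zeta\,(x\pm ih),\qquad x+ih=ae^{i\beta},\qquad h\ge0.$$

Thus $a\in[1,2)$ is now the length of $e$, and $\beta$ is its angle with the side. For a leg over a gap of length $g$, obtuseness gives

$$x>a^2/g>a^2/2. \tag{5}$$

Hence $0\le\beta<\pi/3$ for all edges of $\Gamma$.

Put $\epsilon=1$ on the horizontal sides and $\epsilon=-1$ on the vertical ones, and set $J_e=\langle\epsilon\zeta,W_e\rangle$. By (2), $J_e=\operatorname{Re}W(ae^{i\beta})$ if $e$ is not cut. With $\lambda=s_0/s<1$, define

$$\rho_e=\frac{xh}{\sqrt3}+\Big(\frac12-s_0\Big)x-\frac12-\tau_e+\lambda J_e.$$

If $P$ has $n_0$ boundary points, the triangulation has $2|P|-n_0-2$ triangles. Their excesses therefore add up to $\frac2{\sqrt3}\ell^2-|P|+n_0/2+1$. The excess of an ear is the sum of $xh/\sqrt3$ over its legs, minus $\frac12$, and each ear adds one edge to $\Gamma$. Furthermore,

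$$\sum_\Gamma x=4\ell,\qquad 4\Big(\frac12-s_0\Big)=1+\frac1{\sqrt3},\qquad \hat E=\sum_{\mathcal T}E(T)+\sum_\Gamma\tau_e.$$

Together these facts give the identity

$$F(\ell)+1-|P|=\hat E-\lambda\sum_{e\in\Gamma}J_e+\sum_{e\in\Gamma}\rho_e. \tag{6}$$

**Lemma 8.** *If $e\in\Gamma$ is cut, then $\rho_e>0.2$. Otherwise $\rho_e\ge0$ and*

$$a-1+\operatorname{dist}\big(\beta,\{0,\tfrac\pi6,\tfrac\pi3\}\big)\le C\rho_e.$$

*Proof.* A cut edge cannot be a gap, since its owner would then be an ear. So it is a leg with $a^2>5/2$, and (5) gives $x>1.25$. The other leg has length at least 1 and projection less than $0.75$, so $h>0.66$. Since $J_e=0$ and $\tau_e\le0.184$, we get $\rho_e>0.2$.

For an edge that is not cut, regard $\rho_e$ as a function $\rho(a,\beta)$. By Lemma 2,

$$\frac{\partial\rho}{\partial a}\ge\frac{\sin2\beta}{\sqrt3}+0.39\cos\beta-\frac K{\sqrt3}\ge0.04.$$

For the last inequality, use the second term when $\beta\le\pi/4$ and the first term otherwise. Next,

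$$\frac{\rho(1,\beta)}{\cos\beta}=\frac{\sin\beta}{\sqrt3}+\frac12-\frac1{2\cos\beta}-\frac{12s_0}\pi\|\beta\|.$$

The right side vanishes at $0$, $\pi/6$ and $\pi/3$. Its second derivative is at most $-\frac12$ on each of the two intervals between these points. The assertion follows. □

**Lemma 9.** *We have $|P|\le F(\ell)+C$. Moreover, there are two opposite sides of $Q$ each of which contains $\ell/\sqrt3+O(d)$ points of $P$, where $d=\max\{1,F(\ell)-|P|\}$.*

*Proof.* The function

$$\psi_0(x,y)=\min\{\max(x,y),\ \ell-\min(x,y)\}$$

is affine on each of the four sectors determined by the diagonals of $Q$. On the sector containing a given side, its gradient is $\epsilon\zeta$.

Let $\psi$ be the convolution of $\psi_0$ with a smooth probability kernel at scale $M\ge1$. Then $|\nabla\psi|\le1$, and $\nabla\psi$ varies by $O(1/M)$ on each triangle of $\mathcal T$. Also $g_e=\epsilon\zeta$ for all edges of $\Gamma$ except $O(M)$ edges near the corners. Lemma 7 yields

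$$\sum_\Gamma J_e\le(1+C/M)\hat E+O(M).$$

Since $\lambda<1$, we can fix an absolute $M$ with $\lambda(1+C/M)\le(1+\lambda)/2$. Then (6) gives

$$F(\ell)-|P|\ge\frac{1-\lambda}2\hat E+\sum_\Gamma\rho_e-O(1).$$

Both $\hat E$ and the $\rho_e$ are nonnegative. This proves the first assertion, and also

$$\hat E+\sum_\Gamma\rho_e=O(d). \tag{7}$$

For a gap $G$, let $r_G$ be the sum of $\rho_e$ over its one or two edges in $\Gamma$. We claim that these edge vectors differ by $O(r_G)$ from those of one of three models:

- one unit edge along the side;
- two unit edges along the side;
- a *zigzag*, that is, two unit edges at angles $\pm\pi/6$ with the side.

This is trivial unless $r_G$ is below a small absolute constant. In that case Lemma 8 shows that the edges are not cut and are within $O(r_G)$ of unit vectors at angle $0$, $\pi/6$ or $\pi/3$. The two legs of an ear have the same height, so they select the same angle. This angle is not $\pi/3$, because the ear is obtuse. The claim follows.

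Assign a model to each gap. Define a step function $\chi$ on $\partial Q$ by $\chi=-\epsilon$ on zigzag gaps and $\chi=\epsilon$ on the others. Model edges satisfy $W(v)=s\chi v$, so the edges of $G$ satisfy

$$W_e=s\chi v_e+O(r_G).$$

Now $\langle g_e,v_e\rangle$ is the increment of $\psi$ along $e$. Hence Lemma 7, with $\omega=2\Lambda$, and (7) give

$$\Big|\int_{\partial Q}\chi\,d\psi\Big|=O(\Lambda d) \tag{8}$$

for every $C^1$ function with $|\nabla\psi|\le\Lambda$. The left side depends only on the values of $\psi$ at the ends of the gaps. By smoothing, (8) therefore holds for all $\Lambda$-Lipschitz functions on the plane.

Let $\bar\chi$ be the mean of $\chi$, and let $\psi$ be a primitive of $\chi-\bar\chi$ with respect to arc length on $\partial Q$. This function is 4-Lipschitz for the Euclidean distance, so it has a 4-Lipschitz extension to the plane. Then (8) reads

$$4\ell(1-\bar\chi^2)=O(d).$$

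Thus $\chi$ is constant outside a set of length $2\ell(1-|\bar\chi|)=O(d)$.

It follows that on one pair of opposite sides, the gaps that are not zigzags have total length $O(d)$. Their number is then $O(d)$ as well. A zigzag gap has length $\sqrt3+O(r_G)$. By (7), each of these two sides consists of $\ell/\sqrt3+O(d)$ gaps. □

### 2.4. Fixing points on two opposite sides

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $n\ge4$, the PPS problem has an optimal solution with at least*

$$\frac{\ell_n}{\sqrt3}-Cd_n$$

*points on the left side and at least as many on the right side. Conversely, every optimal solution has a pair of opposite sides each containing at most $\ell_n/\sqrt3+Cd_n$ points.*

*Proof.* By enlarging $C$ we may assume $\ell=\ell_n\ge4$. Scale any optimal solution to a separated set $P_0\subset Q$, and use Lemma 1 to obtain a saturated set $P_1$.

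Delete from $P_1$ the points at distance less than 1 from a corner. There are at most two of them for each corner. Insert the four corners and apply Lemma 1 again, obtaining $P_2$. Then $|P_2|\ge|P_1|-4\ge n-4$.

By (ii) for $P_1$, the sets $P_1\cap\partial Q$ and $P_2\cap\partial Q$ agree at distance 2 or more from the corners. So the numbers of points they have on any side differ by $O(1)$.

Lemma 9, applied to $P_2$, shows that $|P_1|-n=O(d_n)$. It also shows that two opposite sides each contain $\ell/\sqrt3+O(d_n)$ points of $P_1$. Since $P_0\cap\partial Q\subset P_1$, the second assertion follows.

For the first assertion, delete $|P_1|-n$ points from $P_1$. What remains is a separated set of $n$ points in $Q$, and hence an optimal solution after rescaling. Each of the two sides has lost $O(d_n)$ points. If necessary, reflect in a diagonal to make these sides vertical. □

To apply the theorem we use hexagonal patterns, as in [5]. For $j\ge1$, put $H_j=j\sqrt3/2$, and let $\theta_j$ be the fractional part of $j\sqrt3$. Consider the points $(a/2,\,b\sqrt3/2)$, where $a,b$ are integers with $0\le a\le\lfloor j\sqrt3\rfloor$, $0\le b\le j$ and $a+b$ even. They form a separated subset of $[0,H_j]^2$, of size

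$$n_j\ge\tfrac12(j\sqrt3+1-\theta_j)(j+1)\ge F(H_j)-\tfrac12j\theta_j. \tag{9}$$

The convergents of $\sqrt3$ from below give infinitely many $j$ with $j\theta_j\le1$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\ell>0$,*

$$N(\ell)\le\frac2{\sqrt3}\ell^2+\Big(1+\frac1{\sqrt3}\Big)\ell+C.$$

*For an unbounded set of $\ell$, we have $N(\ell)\ge F(\ell)-\frac12$.*

*Proof.* We may assume $\ell\ge4$. Starting from a largest separated set, form $P_2$ as in the previous proof and apply Lemma 9. The second assertion is (9) with $j\theta_j\le1$. □

**Corollary 1.** *For every $\varepsilon>0$ there is a set of integers $n$ of positive lower density for which the PPS problem has an optimal solution with at least*

$$\Big(\frac1{\sqrt3}-\varepsilon\Big)\frac1{U_n}$$

*points on each of the left and right sides. For infinitely many $n$, there is an optimal solution with at least $1/(\sqrt3\,U_n)-C$ points on each of these sides.*

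*Proof.* Fix $0<\delta\le\frac12$. For each $j$ with $\theta_j\le\delta$, consider the integers $n$ with

$$F(H_j)-\delta j\le n\le F(H_j)-\delta j/2.$$

By (9), they satisfy $\ell_n\le H_j$. For large $j$ it follows that $d_n\le\delta j\le2\delta/U_n$. Since $\ell_n\ge1/U_n$, Theorem 1 gives at least $(1/\sqrt3-2C\delta)/U_n$ points on each side. Choose $\delta\le\varepsilon/(2C)$.

The intervals above are disjoint, and $j\sqrt3$ is equidistributed modulo 1. So those with $j\le J$ contain $(\delta^2/4+o(1))J^2$ integers. As $F(H_J)\sim\sqrt3J^2/2$, these integers have density $\delta^2/(2\sqrt3)>0$.

For the last assertion, take $n=n_j$ with $j\theta_j\le1$. Then $d_n=1$. □

**Corollary 2.** *As $n\to\infty$,*

$$\frac1{m^*}\ge\sqrt{\frac{\sqrt3\,n}2}-\frac{\sqrt3+1}4-O(n^{-1/2}),$$

*with equality up to $O(n^{-1/2})$ for infinitely many $n$.*

*Proof.* Solve $n\le F(\ell_n)+C$ for $\ell_n$. For $n=n_j$ with $j\theta_j\le1$, we also have $F(\ell_n)\le n+\frac12$. □

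The bound of Theorem 1 can be turned into constraints without knowing $m^*$.

**Corollary 3.** *Let $n\ge4$, and suppose that $n$ separated points fit in a square of side $H$. Put*

$$k'=\Big\lceil\frac1{\sqrt3\,U_n}-C\max\{1,F(H)-n\}\Big\rceil,$$

*with $C$ as in Theorem 1. Adding the constraints $x_i=0$ for $i\le k'$ and $x_i=1$ for $i>n-k'$ does not change the optimal value of the PPS problem.*

*Proof.* We have $1/U_n\le\ell_n\le H$. Apply Theorem 1 and number the points by increasing abscissa. □

## 3. Comparison with the known bounds

The table compares the results above with (1) and with [9].

| Quantity | Previous bound | This paper | Range of the new bound |
|---|---|---|---|
| Points fixed on each of two opposite sides | $(\frac12+o(1))/U_n$ | $(\frac1{\sqrt3}-\varepsilon)/U_n$ | a set of $n$ of positive lower density |
| Linear term in the upper bound for $N(\ell)$ | $2\ell$ | $(1+\frac1{\sqrt3})\ell$ | all $\ell$, with an additive constant |
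| Constant term in the lower bound for $1/m^*$ | $-\frac{\sqrt3}2$ | $-\frac{\sqrt3+1}4$ | all large $n$, with error $O(n^{-1/2})$ |

The last two constants cannot be improved. The converse part of Theorem 1 shows that no bound valid for all four sides and all large $n$ can have a coefficient above $1/\sqrt3$. It does not exclude a larger coefficient for the better pair of opposite sides.

We have not used [9, Theorem 1], and one step of its proof seems to us incomplete. That proof takes as the worst case the one where the boundary points nearest to each corner are at distance $m^*/\sqrt2$ from it. The corner property of [8] allows this at the bottom-left corner while the bottom and left sides each have an empty stretch of length almost $m^*$ at their other end. Both of these sides then lose almost $(1+1/\sqrt2)m^*$, rather than $\sqrt2\,m^*$. Allowing for this changes $k(n)$ by at most one and does not affect the comparison.

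## 4. Conclusion

An estimate for the area wasted when a hexagonal lattice changes orientation gives the sharp linear term in the upper bound for $N(\ell)$. Its stable form raises the number of points that can be fixed on two opposite sides by a factor arbitrarily close to $2/\sqrt3$, for a positive proportion of all $n$.

Two limitations remain. First, the margin $s-s_0$ is small and we have not computed $C$, so the results are asymptotic and we claim no gain for instances within reach of present solvers. Second, Theorem 1 improves on $k(n)$ only when $d_n$ is at most a small multiple of $\sqrt n$. Whether the coefficient $\frac12$ can be raised for all large $n$ remains open.
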